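\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}

\title{HoldOut Audit: Reducing Byzantine Workers to a Fixed\\ Data Perturbation in Statistical-Query Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a single Byzantine defense, \textit{HoldOut Audit}, for every training algorithm that accesses its data through finite-precision averages of bounded functions (statistical queries). The model, the loss and the task are arbitrary. Each honest worker holds $m$ independent examples from a common distribution $P$, and a fixed fraction $f$ of the workers supply arbitrary datasets. The audit assigns weights to the workers, after which training uses plain weighted averaging.

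For $f<1/2$ we prove that, with high probability, the output is distributed almost exactly as if training had run on one fixed distribution at squared Hellinger distance at most $\frac4m\ln\frac{1-f}{1-2f}$ from $P$. This radius is optimal up to an absolute constant. It does not depend on the dimension, the number of training steps, or the precision that training needs. For every $f<1$, a short list of weightings contains one with radius $O(\frac1m\ln\frac2{1-f})$. One consequence is a dimension-free error floor for all bounded convex losses, with no Lipschitz, smoothness or curvature assumption.

The number of workers and the running time are polynomial for each fixed $m$ and $f$, with exponents that depend on them. The server sees the datasets. For $f<1/2$ it can be replaced by secure computation over private channels with broadcast.
\end{abstract}

\section{Introduction}

Federated learning trains one model on the data of many workers, each of whom has too little data to learn alone. Some workers may be Byzantine. The usual defense replaces the average in every training step by a robust aggregation rule \cite{blanchard,yin}. Such a rule bounds the damage in one step. An attacker can still spend that allowance again at every step, and this is enough to ruin non-convex training \cite{mhamdi,baruch}.

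Azulay, Raz, Globerson, Koren and Afek \cite{holdout} argued that a defense should rely on held-out data instead of on distances between parameter vectors. Their \textit{HoldOut SGD} lets a random committee vote on updates. They state an error floor of order $1/\sqrt m$ for voters with $m$ examples, for smooth, strongly convex losses with bounded Euclidean gradients. They leave open what can be guaranteed for the non-convex models that motivate the method.

A defense cannot promise a good model when honest training fails to find one. It can, however, aim to preserve whatever honest training achieves. We therefore ask:
\begin{quote}
\emph{Can Byzantine workers be efficiently confined to making one small change to the data distribution, fixed before training starts?}
\end{quote}

This is much stronger than accuracy at every step. Let $P$ be a product distribution on $\{\pm1\}^d$ with mean $v\in\{\pm d^{-1/2}\}^d$, and let an algorithm ask for the averages of all $x_i$ and all $x_ix_j$, $i\ne j$. For large $d$, a rule with error $f/\sqrt m$ per query may answer zero every time. Any distribution $Q$ with those answers has $\E_Q(v\cdot x)^2=1$. Under $P$, the variable $v\cdot x$ is nearly normal with mean and variance one. So the answers are individually accurate, yet no distribution near $P$ explains them.

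We answer the question positively for all statistical-query algorithms, when the honest data is i.i.d. The class includes full-batch gradient methods with bounded or clipped per-example gradients, on any architecture. \textit{HoldOut Audit} rehearses the training and uses the examples of each worker as holdout data for one another. It checks that $m$ examples from one worker look like one example from each of $m$ workers. Theorem~\ref{thm:main} shows that training on the audited weights is statistically indistinguishable from training on a distribution $Q$ near $P$:
\begin{center}
\begin{tabular}{lll}
Byzantine fraction & distance from $P$ to $Q$ & success probability\\ \hline
$f<1/2$ & $\Hel^2\le\frac4m\ln\frac{1-f}{1-2f}$ & close to $1$\\[2pt]
$f<1$ & $\Hel^2\le\frac{10}m\ln\frac2{1-f}$ & about $(1-f)/4$ per draw\\[2pt]
$f\le1/9$ & $\TV=O\big(f\sqrt{\ln(1/f)/m}\big)$ & close to $1$
\end{tabular}
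\end{center}
The distribution $Q$ does not depend on the initialization or on any other randomness of the final run. Thus any guarantee that the algorithm has under such a perturbation carries over to the Byzantine setting. The guarantee need not concern a loss, and the task need not be supervised. The audit has access to the datasets, and its cost is polynomial for fixed $m$ and $f$. The exponent is large, so this is a result about what is possible in polynomial time.

{\bf Paper Organization:}
Section~\ref{sec:bg} sets up the model and reviews earlier defenses. Section~\ref{sec:alg} describes the audit, and Section~\ref{sec:theory} proves the main theorem. Section~\ref{sec:cons} derives loss bounds and shows that the Hellinger radii are optimal. Section~\ref{sec:end} lists what remains open.

\section{Background}\label{sec:bg}

\subsection{Distributed Learning with Statistical Queries}

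Examples belong to a set $\X$ of $b$-bit strings. There are $n$ workers, and worker $i$ supplies $X_{i1},\dots,X_{im}\in\X$. For a function $\phi$ on $\X$ we write $\bar\phi_i=\frac1m\sum_l\phi(X_{il})$. The empirical distribution of all $nm$ examples is denoted by $D$.

A \emph{training algorithm} $\A$ is a randomized algorithm that adaptively asks $T$ queries $\phi_t:\X\to[-1,1]$ and then produces an output \cite{kearns}. A loss value is one query, and a gradient is one query per coordinate. When $\A$ is run on a distribution $R$ at precision $\tau\in(0,1]$, it receives the randomly rounded averages
\[
\tau\big\lfloor \E_R\phi_t/\tau+U_t\big\rfloor,
\]
where the $U_t$ are independent and uniform in $[0,1)$. Each answer is within $\tau$ of the truth, so every guarantee for statistical queries of tolerance $\tau$ applies.

A \emph{seed} consists of the coins of $\A$ and the offsets $U_t$. We write $\A(R)$ for the law of the output under a random seed. The running time of $\A$ includes the time to evaluate its queries on an example. We use total variation distance $\TV$ and the Hellinger metric, given by $\Hel^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$.

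\subsection{Existing Byzantine-Resilient Methods}

Aggregation rules \cite{blanchard,yin,data} and filters that use the history of training \cite{alistarh} control the gradient error in a prescribed norm. Their guarantees concern particular optimizers under geometric assumptions. Sever \cite{sever} alternates between training and filtering, as we do, and certifies approximate stationarity. Farhadkhani et al.\ \cite{farhad} relate gradient attacks to data poisoning in convex personalized learning. Their equivalence does not reduce the amount of poison.

The closest work concerns \emph{untrusted batches}. Qiao and Valiant \cite{qv} showed that a discrete distribution can be learned to total variation $\Theta(f/\sqrt m)$ for small $f$. One of their algorithms already exploits the product structure of an honest batch. Chen, Li and Moitra \cite{clm} and Jain and Orlitsky \cite{jo1} obtained faster algorithms with error $O(f\sqrt{\ln(1/f)/m})$. For an unstructured distribution, all of these need resources at least linear in $|\X|$, which can be $2^b$ here.

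Jain and Orlitsky \cite{jo2} extended this rate to VC classes, with efficient algorithms for unions of intervals and for structured univariate densities. Konstantinov et al.\ \cite{konst} treat classes with uniform convergence, and their floor grows with the complexity of the class. We know of no earlier reduction that covers arbitrary statistical-query algorithms in time polynomial in $b$.

Several of our tools are borrowed. The linear program is a Sherali--Adams relaxation \cite{sa}, and we analyze it by conditioning, in the spirit of \cite{brs}. Minimizing a norm and then conditioning on one data point is the method of \cite{kkk,ry} for list-decodable learning \cite{csv}. Blanc et al.\ \cite{blmt} use duality to reduce many statistical queries to one, in their comparison of adaptive and oblivious adversaries. Nonnegative test functions are used for outlier removal in \cite{ksv}. The main new step is Proposition~\ref{prop:tol}. It controls all positive tests in the span of the queries, with a committee size that does not depend on how large or heavy-tailed they are.

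\section{HoldOut Audit}\label{sec:alg}

\subsection{The Algorithm}

Let $\alpha=1-f$, and assume that $h=\alpha n$ is an integer. A \emph{weighting} is a vector $q\in[0,1]^n$ with $\sum_iq_i=h$. It defines a training distribution $D_q$ by
\begin{equation}\label{eq:Dq}
\E_{D_q}\phi=(1-\gamma)\,\frac1h\sum_iq_i\bar\phi_i+\gamma\,\E_D\phi,\qquad \gamma=\frac fm .
\end{equation}
The second term deliberately returns a little of the unfiltered data to the training set. It will pay for the error of the relaxation.

The audit keeps a set $\Phi$ of queries. The subroutine $\mathrm{Solve}(\Phi)$, defined below, returns a matrix $M$. One may think of $M_{ij}$ as the probability that workers $i$ and $j$ are both honest. Each worker $j$ gives a weighting $q^j(M)=(M_{ji}/M_{jj})_i$, taken to be uniform if $M_{jj}=0$. The parameters $N,\kappa,r,\zeta$ are fixed in Section~\ref{sec:not}.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
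{\bf Algorithm 1: HoldOut Audit}
\begin{enumerate}
\item Set $\Phi\leftarrow\{1\}$ and $M\leftarrow\mathrm{Solve}(\Phi)$.
\item Repeat the following \emph{epoch}.
\begin{enumerate}
\item Draw $N$ fresh seeds. For every worker $j$, run $\A$ on $D_{q^j(M)}$ with each seed. Call the resulting $NT$ queries the \emph{block} $\Phi_j$.
\item Add all blocks to $\Phi$ and set $M'\leftarrow\mathrm{Solve}(\Phi)$.
\item If $\|M'-M\|\le\kappa$, go to step 3. Otherwise set $M\leftarrow M'$.
\end{enumerate}
\item Draw a \emph{pivot} $j$ with probability $M'_{jj}/h$, and return $D_{q^j(M)}$.
\end{enumerate}
The model is then trained by running $\A$ on the returned distribution with a fresh seed.}}

\subsection{The Committee Program}

Let $s\in\{0,1\}^n$ be a guess of the honest set. For $\phi_1,\dots,\phi_m\in\Phi$ define
\[
\Delta_{\phi_1,\dots,\phi_m}(s)=\frac1h\sum_is_i\prod_{l=1}^m\phi_l(X_{il})-\prod_{l=1}^m\Big(\frac1h\sum_is_i\,\overline{(\phi_l)}_i\Big).
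\]
For the true honest set this is close to zero, because a worker's examples are independent. We relax the search over $s$ by asking only for a guess about each small committee.

A \emph{local law} assigns a distribution on $\{0,1\}^S$ to every set $S$ of at most $2r+1$ workers, with consistent marginals. It defines a linear expectation $\pE$ on polynomials in $s$ of degree at most $2r+1$. The law \emph{passes the audit for $\Phi$} if
\begin{equation}\label{eq:lp}
\pE\Big[1_E\Big(\sum_is_i-h\Big)\Big]=0,\qquad
\big|\pE[1_E\,\Delta_{\phi_1,\dots,\phi_m}(s)]\big|\le\zeta\,\pE[1_E]
\end{equation}
for all $\phi_1,\dots,\phi_m\in\Phi$ and every event $E$ that fixes at most $r+1$ bits. We will have $r\ge m$, so these are well-defined linear constraints. Equip matrices with the inner product
\[
\langle M,M'\rangle=\frac1n\sum_iM_{ii}M'_{ii}+\frac1{n^2}\sum_{i,j}M_{ij}M'_{ij}.
\]
Among passing laws, $\mathrm{Solve}(\Phi)$ finds one whose matrix $M_{ij}=\pE[s_is_j]$ has least norm, and returns that matrix. It aborts if no law passes. By \eqref{eq:lp}, $\sum_jM_{jj}=h$ and $\sum_iM_{ji}=hM_{jj}$. Hence the weightings and the pivot are well defined.

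\begin{lemma}\label{lem:stop}
The audit ends within $3/\kappa^2$ epochs.
\end{lemma}
\begin{proof}
The feasible matrices form a convex set, which shrinks as $\Phi$ grows. So $M$ is the point of least norm in a convex set containing $M'$, and $\|M'\|^2\ge\|M\|^2+\|M'-M\|^2$. Squared norms are at most $2$, and every epoch but the last gains more than $\kappa^2$.
\end{proof}

\subsection{A Fully Decentralized Implementation}

The audit followed by training is a randomized function of the $n$ datasets. Given private channels, the workers can compute any such function with polynomial overhead, statistical security and guaranteed output. This holds for $f<1/3$ \cite{bgw}, and for $f<1/2$ if broadcast is available \cite{rb}. Only the trained model is revealed, and any deviation from the protocol amounts to substituting a dataset. In these ranges our results therefore extend, up to a negligible error, to workers who send arbitrary messages and to a system with no server. For $f\ge1/2$ we assume a trusted server that receives the datasets.

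\section{HoldOut Audit: Theoretical Claims}\label{sec:theory}

This section leads to Theorem~\ref{thm:main}. We first show that an audited weighting cannot underestimate any positive test by much. We then turn these inequalities into one distribution $Q$, and finally make $Q$ independent of the seed.

\subsection{Assumptions}\label{sec:ass}

Let $m\ge2$ and $0<f<1$. An unknown set $H$ of $h$ honest workers is fixed before the data is drawn. Their examples are independent draws from an unknown distribution $P$ on $\X$. The other datasets are arbitrary. They may depend on $P$, on $\A$ and on all honest examples, but not on the random choices of the audit or of the final run.

\subsection{Notations}\label{sec:not}

Fix a confidence parameter $\delta\in(0,1/2)$ and a large absolute constant $C$. Set
\begin{gather*}
\nu=\frac{\alpha\gamma}2,\qquad r=\Big\lceil\frac{2m}{\nu^2}\ln\frac1\nu\Big\rceil,\qquad
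\eta=\frac{\delta\tau}{4T},\qquad \Lambda=1+\frac2\eta,\qquad \zeta=\gamma\Lambda^{-m},\\
\kappa=\frac{\alpha^2\eta\delta}6,\qquad N=\big\lceil C\eta^{-2}\big(b+\ln(n/\kappa)\big)\big\rceil .
\end{gather*}
The committee size $r$ depends only on $m$ and $f$. It satisfies $r\ge m$ and $1/r\le\nu$.

For $f<1/2$ put $\rho=f/(1-f)$ and $\lambda=-\ln(1-\rho)=\ln\frac{1-f}{1-2f}$, so that $f\le\rho\le\lambda$. For $f\le1/9$ also put $p=\ln(1/\rho)\ge2$ and $\xi=1/\sqrt{pm}$.

\begin{definition}
A \emph{test} of a set of queries is a linear combination $u$ of those queries and the constant $1$ such that $u\ge1$ on all of $\X$ and the coefficients have $\ell_1$ norm at most $\Lambda$.
\end{definition}

For a test $u$ let $\pi_i=\prod_lu(X_{il})$. When $f\le1/9$, let $\tilde u=\min(u,1+\xi)$ and $W_i=\prod_l\tilde u(X_{il})/(\E_P\tilde u)^m$. The \emph{honest overlap} of a weighting $\theta$ is $o(\theta)=\frac1h\sum_{i\in H}\theta_i$.

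\subsection{Byzantine Test Tolerance}

Fix a law that passes the audit for $\Phi$, with matrix $M'$, and a worker $j$ with $M'_{jj}>0$. Conditioning on $s_j=1$ leaves consistent distributions on all sets of $2r$ workers. Draw $r$ workers independently and uniformly from $H$, and draw their bits from this conditioned law. Let $\hat o$ be the fraction of ones, and define
\[
\omega_j=\E\,\hat o^{\,2/m}.
\]

\begin{proposition}\label{prop:tol}
Let $q=q^j(M')$. For every test $u$ of $\Phi$ there is a random weighting $\theta$ such that
\begin{equation}\label{eq:master}
\E_{D_q}u\ \ge\ (1-\gamma)^{1+1/m}\ \E_\theta\Big[\Big(\frac1h\sum_{i\in H}\theta_i\pi_i\Big)^{1/m}\Big]
\qquad\text{and}\qquad \E_\theta\big[o(\theta)^{2/m}\big]\ge\omega_j .
\end{equation}
\end{proposition}

The audit bounds the $m$-th moment of a weighted mean from below, whereas we need a lower bound on its first moment. Jensen's inequality points the wrong way. The proof reverses it by polling one committee and holding out a second.

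\begin{proof}
Throughout, $\pE$ is conditioned on $s_j=1$. Put
\[
a(s)=\frac1h\sum_is_i\bar u_i,\qquad A=\frac1h\sum_i\bar u_i=\frac{\E_Du}\alpha .
\]
Draw workers $i_1,\dots,i_{2r}$ independently, with probabilities proportional to $\bar u_i$. Then draw the bits $Y_t=s_{i_t}$ from the local law. The pairs $(i_t,Y_t)$ are exchangeable. Let $\mathcal F$ record the first $r$ pairs, and let $x_1,x_2$ be the fractions of ones in the two halves. By consistency of the marginals, the indices of the second half are independent of $\mathcal F$.

Write $\pE[\,\cdot\mid\mathcal F]$ for the law further conditioned on the bits in $\mathcal F$, and set $\theta_i=\pE[s_i\mid\mathcal F]$. At most $r+1$ bits have been fixed, so \eqref{eq:lp} applies. In particular $\theta$ is a weighting.

\emph{Lower bound on the moment.} Expanding $u$ in each of the $m$ arguments of $\Delta$ gives $|\pE[\Delta_{u,\dots,u}\mid\mathcal F]|\le\zeta\Lambda^m=\gamma$. Every $\pi_i$ is at least one, including those of Byzantine workers. Hence $\frac1h\sum_i\theta_i\pi_i\ge1$, and
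\begin{equation}\label{eq:low}
\pE[a^m\mid\mathcal F]\ \ge\ \frac1h\sum_i\theta_i\pi_i-\gamma\ \ge\ (1-\gamma)\frac1h\sum_{i\in H}\theta_i\pi_i .
\end{equation}

\emph{Upper bound on the moment.} Let $B$ be the event $x_2>x_1+\nu$. Swapping positions $t$ and $r+t$ independently at random preserves the law of the sequence. Hoeffding's inequality for the swaps gives $\Pr[B]\le e^{-r\nu^2/2}\le\nu^m$.

Given $\mathcal F$, the second half is exchangeable. Since $\binom km/\binom rm\le(k/r)^m$,
\[
\pE[a^m\mid\mathcal F]=A^m\Pr[Y_{r+1}=\dots=Y_{r+m}=1\mid\mathcal F]
\le A^m\,\E[x_2^m\mid\mathcal F]\le A^m\big((x_1+\nu)^m+\Pr[B\mid\mathcal F]\big).
\]
Take $m$-th roots and average over $\mathcal F$. The root is subadditive and concave, and $A\,\E x_1=\pE a$. Therefore
\begin{equation}\label{eq:up}
\E\Big[\pE[a^m\mid\mathcal F]^{1/m}\Big]\le\pE a+2\nu A=\pE a+\gamma\,\E_Du\le\frac{\E_{D_q}u}{1-\gamma},
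\end{equation}
where the last step is \eqref{eq:Dq}. Combining \eqref{eq:low} and \eqref{eq:up} proves the first claim.

For the second claim, replace the second half by $r$ independent uniform members of $H$. Their fraction of ones has the law of $\hat o$, and its mean given $\mathcal F$ is $o(\theta)$. The map $x\mapsto x^{2/m}$ is concave, so $\omega_j\le\E\,o(\theta)^{2/m}$.
\end{proof}

\subsection{Honest Overlap}

We next show that the honest set passes the audit and that the pivot often retains much of it. Let
\[
n_0=C_{m,f}\Big(\frac{2bT}{\tau\delta}\Big)^{Cm},
\]
where $C_{m,f}$ is large enough and depends only on $m$ and $f$.

\begin{lemma}\label{lem:conc}
If $n\ge n_0$, then with probability at least $1-\delta/2$ the following hold in every epoch.
\begin{enumerate}
\item[(i)] The law concentrated on $s=1_H$ passes the audit.
\item[(ii)] For every test of every block, the average of $1/\pi_i$ over $i\in H$ is within $\zeta$ of its expectation under $P^m$. If $f\le1/9$, the same holds for $W_i$ and $W_i^p$.
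\end{enumerate}
\end{lemma}
\begin{proof}
Draw the seeds for $3/\kappa^2$ epochs in advance and condition on them. They are independent of the honest data. Given its seed, a run is determined by its rounded answers, which have at most $(2/\tau+3)^T$ possible values. So each epoch has at most $(2/\tau+3)^{NT}$ possible blocks, whatever the adversary does.

For (i), it suffices that for each $m$-tuple of possible queries, the $m+1$ averages in $\Delta(1_H)$ are within $\zeta/(m+1)$ of their expectations. Indeed, the expectation of the first is the product of the expectations of the others.

For (ii), the three statistics are bounded and are Lipschitz in $u$ for the supremum norm, with constants depending only on $m$ and $f$. The tests of a block have an $\epsilon$-net of size at most $(3\Lambda/\epsilon)^{NT+1}$. Take $\epsilon$ to be a small multiple of $\zeta$.

Hoeffding's inequality and a union bound give both claims once $h$ exceeds $\zeta^{-2}NT\ln(\Lambda/(\zeta\kappa))$ times a constant depending on $m$ and $f$. As $N$ grows only logarithmically in $n$, this holds for all $n\ge n_0$.
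\end{proof}

\begin{lemma}\label{lem:pivot}
Assume Lemma~\ref{lem:conc}(i). With probability at least $\alpha/4$, the pivot satisfies $1-\omega_j\le4\gamma+\frac4m\ln\frac2\alpha$.
\end{lemma}
\begin{proof}
Let $\bar o=\frac1h\sum_{j\in H}M'_{jj}$ be the probability that the pivot is honest. The matrix $M^*=1_H1_H^\top$ is feasible and $M'$ has least norm. Using $M'_{ij}\le M'_{ii}$,
\[
\alpha^2\le\|M'\|^2\le\langle M',M^*\rangle\le\alpha\bar o+\alpha^2\bar o .
\]
Thus $\bar o\ge\alpha/2$, and so $1/r\le\gamma\bar o$.

Draw $r+1$ independent uniform members of $H$, and let $Z$ be the sum of their bits under the unconditioned law. Put $V=(Z-1)_+/r$. Then $V\le Z/(r+1)$ and $\E V\ge\bar o-1/r$. Regard the first of these workers as the pivot. Exchangeability and Jensen's inequality give
\[
\frac1h\sum_{j\in H}M'_{jj}\,\omega_j=\E\Big[\frac Z{r+1}V^{2/m}\Big]\ge\E V^{1+2/m}\ge\big((1-\gamma)\bar o\big)^{1+2/m}.
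\]
Divide by $\bar o$. Given that the pivot is honest, the mean of $\omega_j$ is at least
\[
(1-\gamma)^2(\alpha/2)^{2/m}\ge1-2\gamma-\frac2m\ln\frac2\alpha .
\]
By Markov's inequality for $1-\omega_j\ge0$, the claim holds with conditional probability at least $1/2$.
\end{proof}

\subsection{From Tests to One Distribution}

\begin{lemma}\label{lem:dual}
Let $R$ be a distribution, $\Psi$ a finite set of queries and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] Suppose $\E_Ru\cdot\E_P(1/u)\ge1-\varepsilon$ for all tests $u$ of $\Psi$. Then some $Q$ with $\Hel^2(P,Q)\le\varepsilon$ has $|\E_Q\phi-\E_R\phi|\le\eta$ for all $\phi\in\Psi$.
\item[(ii)] Suppose $f\le1/9$ and $\E_Ru\ge\E_P\tilde u-\xi\varepsilon$ for all tests $u$ of $\Psi$. Then the same conclusion holds with $\TV(P,Q)\le\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\varepsilon\ge1$, take $Q=R$. Otherwise let $\B$ be the relevant ball around $P$, which is convex and compact. By the minimax theorem it suffices to treat one combination $g$ of queries at a time, with coefficients of $\ell_1$ norm at most one. We must find $Q\in\B$ with $\E_Qg\le\E_Rg+\eta$.

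Subtract a constant so that $\min g=0$, attained at $x_0$. Then $1+g/t$ is a test for every $t\ge\eta$. Put $y=\E_Rg$.

(i) If $\E_Pg\le y$, take $Q=P$. Otherwise define
\[
A_k(t)=\E_P(g+t)^{-k},\qquad Q_t(x)=\frac{P(x)}{A_2(t)\,(g(x)+t)^2},\qquad y_t=\E_{Q_t}g .
\]
The hypothesis says that $(y+t)A_1(t)\ge1-\varepsilon$ for all $t\ge\eta$. Direct computation gives $y_t+t=A_1(t)/A_2(t)$ and
\[
\big(1-\Hel^2(P,Q_t)\big)^2=\frac{A_1(t)^2}{A_2(t)}=(y_t+t)A_1(t).
\]
The function $y_t$ is continuous and tends to $\E_Pg>y$ as $t\to\infty$. If $y_\eta\le y$, then $y_t=y$ for some $t\ge\eta$, and $Q_t$ works. If $y_\eta>y$, let $c=(y+\eta)/(y_\eta+\eta)<1$. Let $Q$ be $cQ_\eta$ plus an atom of mass $1-c$ at $x_0$. Then $\E_Qg=cy_\eta\le y+\eta$, and
\[
\big(1-\Hel^2(P,Q)\big)^2\ge c\,(y_\eta+\eta)A_1(\eta)=(y+\eta)A_1(\eta)\ge1-\varepsilon .
\]

(ii) Obtain $Q$ from $P$ by moving to $x_0$ the mass $\varepsilon$ on which $g$ is largest. If $t$ is the least value of $g$ on the moved mass, then $\E_Qg=\E_P\min(g,t)-\varepsilon t$. If $t<\eta$, this is at most $\eta$. If $t\ge\eta$, the hypothesis for the test $1+\xi g/t$ says exactly that $y\ge\E_Qg$.
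\end{proof}

The distribution in Lemma~\ref{lem:dual} is fitted to the rehearsed seeds. A perturbation chosen after seeing the initialization could be far more harmful than one chosen before. The next lemma removes this dependence by an online-to-batch argument \cite{ccg}.

\begin{lemma}\label{lem:seed}
Fix a distribution $R$ and a nonempty closed convex set $\B$ of distributions on $\X$. Run $\A$ on $R$ with $N$ independent seeds. With probability at least $1-\delta\kappa^2/(18n)$ the following holds. If some $Q_0\in\B$ agrees with $R$ to within $2\eta$ on all queries asked, then some $Q\in\B$ satisfies $\TV(\A(R),\A(Q))\le\delta$.
\end{lemma}
\begin{proof}
For a seed $\sigma$, let $F_\sigma(Q)=\max_t|\E_Q\phi_t-\E_R\phi_t|$, where $\phi_1,\dots,\phi_T$ are the queries of the run \emph{on $R$}. This function of $Q$ is convex, takes values in $[0,2]$ and is $1$-Lipschitz in $\ell_1$. Let $F=\E_\sigma F_\sigma$.

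For the analysis only, apply online mirror descent on $\B$ to $F_{\sigma_1},\dots,F_{\sigma_N}$, with the entropy regularizer. Its iterate $Q_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. The standard regret bound \cite{hazan} is
\[
\frac1N\sum_kF_{\sigma_k}(Q_k)\le\min_{Q\in\B}\frac1N\sum_kF_{\sigma_k}(Q)+O\big(\sqrt{b/N}\big).
\]
The last term is at most $\eta$. By Azuma's inequality, with the stated probability the left side is at least $\frac1N\sum_kF(Q_k)-\eta$. So if $Q_0$ exists, a minimizer $Q$ of $F$ on $\B$ has $F(Q)\le4\eta$.

Now run $\A$ on $R$ and on $Q$ with one fresh seed. The runs agree unless $\E_R\phi_t$ and $\E_Q\phi_t$ are rounded differently for some query $\phi_t$ of the run on $R$. That query is independent of $U_t$. Hence this happens at step $t$ with probability at most $\E|\E_Q\phi_t-\E_R\phi_t|/\tau$. The total is at most $TF(Q)/\tau\le\delta$.
\end{proof}

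\subsection{Simulation Analysis}

\begin{definition}
A training distribution $R$ is \emph{$\varepsilon$-faithful} if there is a distribution $Q$ on $\X$ with $\Hel^2(P,Q)\le\varepsilon$ and $\TV(\A(R),\A(Q))\le\delta$. It is \emph{$\varepsilon$-faithful in total variation} if this holds with $\TV(P,Q)\le\varepsilon$ in place of the Hellinger bound.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\A$ be any training algorithm with $T$ queries at precision $\tau$. Suppose that the assumptions of Section~\ref{sec:ass} hold and that $n\ge n_0=C_{m,f}(2bT/(\tau\delta))^{Cm}$. With probability at least $1-\delta$ over the honest data and the seeds, \textit{HoldOut Audit} reaches step 3 and the following hold for the draw of the pivot.
\begin{enumerate}
\item[(a)] If $f<1/2$, the output is $\frac4m\ln\frac{1-f}{1-2f}$-faithful with probability at least $1-\delta$.
\item[(b)] For every $f<1$, the output is $\frac{10}m\ln\frac2{1-f}$-faithful with probability at least $\frac{1-f}4-\delta$.
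\item[(c)] If $f\le1/9$, the output is $20\rho\sqrt{\ln(1/\rho)/m}$-faithful in total variation with probability at least $1-\delta$, where $\rho=f/(1-f)$.
\end{enumerate}
The running time is $n^{O(r)}$ times a polynomial in the running time of $\A$, where $r=O\big(\frac{m^3}{f^2(1-f)^2}\ln\frac m{f(1-f)}\big)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:seed} to every epoch, every $D_{q^j(M)}$ and each of the three balls in the statement. This is legitimate because the seeds of an epoch are independent of the data and of the current $M$. There are at most $9n/\kappa^2$ applications. So with probability at least $1-\delta$, all of them hold together with Lemma~\ref{lem:conc}. Assume this event. The audit then never aborts.

Consider the last epoch, and write $q=q^j(M)$ and $q'=q^j(M')$ for the random pivot $j$. Row $j$ of $M$ equals $M_{jj}\,q^j(M)$ and sums to $hM_{jj}$, and likewise for $M'$. Hence
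\[
\E_j\frac{\|q-q'\|_1}h
\le\frac1{h^2}\sum_j\Big(h|M'_{jj}-M_{jj}|+\sum_i|M_{ji}-M'_{ji}|\Big)
\le\frac2{h^2}\sum_{i,j}|M_{ji}-M'_{ji}|\le\frac{2\kappa}{\alpha^2}\le\eta\delta .
\]
With probability at least $1-\delta$, therefore, $D_q$ and $D_{q'}$ agree to within $\eta$ on every query. By Lemma~\ref{lem:seed}, it then suffices to find a member of the relevant ball that agrees with $D_{q'}$ to within $\eta$ on $\Phi_j$. We do so by verifying the hypotheses of Lemma~\ref{lem:dual} for $R=D_{q'}$. Let $u$ be a test of $\Phi_j$, and let $\theta$ be given by Proposition~\ref{prop:tol}.

\emph{Parts (a) and (b).} Put $J=\E_P(1/u)\ge1/\Lambda$. By Lemma~\ref{lem:conc}(ii), $\frac1h\sum_{i\in H}1/\pi_i\le J^m+\zeta\le(1+\gamma)J^m$. The Cauchy--Schwarz inequality gives
\[
\Big(\frac1h\sum_{i\in H}\theta_i\pi_i\Big)(1+\gamma)J^m\ge\Big(\frac1h\sum_{i\in H}\sqrt{\theta_i}\Big)^2\ge o(\theta)^2 .
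\]
Substituting into \eqref{eq:master} and using $m\ge2$,
\begin{equation}\label{eq:hel}
\E_Ru\cdot\E_P(1/u)\ \ge\ (1-\gamma)^2\,\E\,o(\theta)^{2/m}\ \ge\ \E\,o(\theta)^{2/m}-2\gamma .
\end{equation}
If $f<1/2$, every weighting has $o(\theta)\ge1-(n-h)/h=e^{-\lambda}$. The right side of \eqref{eq:hel} is then at least $1-2\lambda/m-2\gamma\ge1-4\lambda/m$, which proves (a).

In general the right side is at least $\omega_j-2\gamma$, and $\omega_j$ does not depend on $u$. For the pivots of Lemma~\ref{lem:pivot} this is at least $1-6\gamma-\frac4m\ln\frac2\alpha$. Since $f\le\ln(1/\alpha)$, part (b) follows.

\emph{Part (c).} For a dataset drawn from $P^m$ we have $\E W=1$ and
\[
W\le\exp\Big(\sum_l\frac{\tilde u(X_l)-\E_P\tilde u}{\E_P\tilde u}\Big).
\]
The summands are independent and centered, and each lies in an interval of length at most $\xi$. Hoeffding's lemma gives $\E W^p\le e^{p^2\xi^2m/8}=e^{p/8}$. By Lemma~\ref{lem:conc}(ii), the honest average of $W_i$ is at least $1-\zeta\ge1-\rho/2$. The honest average of $W_i^p$ is at most $e^{p/8}+\zeta\le e^{p/4}$.

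Since $\frac1h\sum_{i\in H}(1-\theta_i)\le\rho$, H\"older's inequality gives
\[
\frac1h\sum_{i\in H}\theta_iW_i\ge1-\frac\rho2-e^{1/4}\rho^{1-1/p}=1-\frac\rho2-e^{5/4}\rho\ge1-4\rho .
\]
Also $\pi_i\ge W_i(\E_P\tilde u)^m$, $\rho\le1/8$ and $\E_P\tilde u\le2$. So \eqref{eq:master} yields
\[
\E_Ru\ge(1-\gamma)^2(1-4\rho)^{1/m}\,\E_P\tilde u\ge\Big(1-\frac{10\rho}m\Big)\E_P\tilde u\ge\E_P\tilde u-\frac{20\rho}m .
\]
This is the hypothesis of Lemma~\ref{lem:dual}(ii) with $\varepsilon=20\rho/(m\xi)$, which proves (c).

\emph{Running time.} By Lemma~\ref{lem:stop} and $n\ge n_0$, the number of runs and the size of $\Phi$ are $n^{O(1)}$. Each call to $\mathrm{Solve}$ is a convex quadratic program with $n^{O(r)}|\Phi|^m=n^{O(r)}$ variables and linear constraints. Such programs are solved exactly in polynomial time \cite{ktk}.
\end{proof}

\noindent\textbf{Observations on Theorem~\ref{thm:main}}:
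(i)~The precision $\tau$ may be far smaller than $f/\sqrt m$, the accuracy to which a single average of $P$ can be determined. The audit makes the answers consistent with a nearby distribution, which is all that $\A$ needs.
(ii)~The audit may use only the first $m'\le m$ examples of each worker. For fixed $f$, every fixed radius is thus reached in polynomial time, provided that $m$ is large enough.
(iii)~A distribution with $\Hel^2(P,Q)\le\varepsilon$ puts mass at most $2\varepsilon$ outside the support of $P$. For $f\le1/3$, the effect is that of $O(1)$ foreign examples per Byzantine worker instead of $m$, together with a mild reweighting of $P$.

\section{Consequences and Optimality}\label{sec:cons}

\subsection{Loss Guarantees}

Let $L(x;w)\in[0,1]$ be any loss, convex or not, and write $L_Q(w)=\E_QL(x;w)$. Fix a reference model $w^*$ and put $L^*=L_P(w^*)$.

\begin{corollary}\label{cor:loss}
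Assume the setting of Theorem~\ref{thm:main}. Suppose that on every $Q$ in the corresponding ball, $\A$ returns a model with $L_Q(w)\le L_Q(w^*)+\epsilon$ with probability at least $1-\delta$. Then each of the following holds with probability at least $1-4\delta$.
\begin{enumerate}
\item[(a)] If $f<1/2$, the trained model has $\sqrt{L_P(w)}\le\sqrt{L^*+\epsilon}+\sqrt{32\lambda/m}$.
\item[(b)] Let $f<1$ and $\delta\le\alpha/24$. Train $\lceil8\alpha^{-1}\ln(1/\delta)\rceil$ models with independent pivots. An honest worker who picks the best on $m$ further held-out examples gets $\sqrt{L_P(w)}\le\sqrt{L^*+\epsilon}+O(\sqrt{\ln(1/\delta)/m})$.
\item[(c)] If $f\le1/9$, the trained model has $L_P(w)\le L^*+\epsilon+40\rho\sqrt{\ln(1/\rho)/m}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The triangle inequality in $\ell_2$ gives $|\sqrt{L_P(w)}-\sqrt{L_Q(w)}|\le\sqrt2\,\Hel(P,Q)$ for every $w$. Also $|L_P(w)-L_Q(w)|\le\TV(P,Q)$. Apply these to $w^*$ and to the output to obtain (a) and (c).

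In (b), condition on the success of the audit. Each run independently succeeds in the same sense with probability at least $\alpha/4-3\delta\ge\alpha/8$, so some run does with probability at least $1-\delta$. By the Chernoff bound, the holdout loss $\hat L$ of a fixed model satisfies $\Pr[|\sqrt{\hat L}-\sqrt{L_P}|>t]\le2e^{-mt^2}$. A union bound over the list finishes the proof.
\end{proof}

For convex losses the hypothesis on $\A$ can be met unconditionally. Let $K\subset\mathbb R^d$ be a convex body with a membership oracle, lying between centered balls of radii $R_0$ and $R_1$. Feldman, Guzm\'an and Vempala \cite{fgv} show that a convex function $K\to[-1,1]$ can be minimized to within $\epsilon$, with probability $2/3$, from values of accuracy $\Omega(\epsilon/d)$. Their algorithm takes time $\mathrm{poly}(d,1/\epsilon,\log(R_1/R_0))$. Repeating it and keeping the best value raises the confidence to $1-\delta$. Each value of $L_Q$ is one query, and $L_Q$ is convex for every distribution $Q$. This gives the following.

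\begin{corollary}\label{cor:convex}
Suppose that $L(x;\cdot):K\to[0,1]$ is convex for every $x$ and that $L$ can be evaluated in polynomial time. Under the assumptions of Section~\ref{sec:ass}, the bounds of Corollary~\ref{cor:loss} are attained for any $w^*\in K$. For fixed $m$ and $f$, the number of workers and the time needed are $\mathrm{poly}(d,b,1/\epsilon,1/\delta,\log(R_1/R_0))$.
\end{corollary}

For $f\le1/3$ the floor is $O(\sqrt{fL^*/m}+f/m)$. The defense uses only loss values, and no quantity from parameter space enters this floor. This is the kind of guarantee that \cite{holdout} set out to obtain.

\subsection{The Hellinger Radii Are Optimal}

\begin{proposition}
Consider any procedure, efficient or not, that outputs a training distribution.
\begin{enumerate}
\item[(a)] Let $f<1/2$ and $\varepsilon<\frac14(1-e^{-\lambda/m})$. For a suitable $\A$, the worst-case probability of being $\varepsilon$-faithful is at most $\frac12+o(1)$ as $n\to\infty$.
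\item[(b)] Let $f<1$, $\varepsilon<\frac18\min\{1,\frac1m\ln\frac1\alpha\}$ and $k\ge2$. For a suitable $\A$, that probability is at most $1/(2^k-1)+o(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the indistinguishability argument of \cite{qv}. Take $f'<f$ close to $f$. We construct distributions $P_v$ with
\begin{equation}\label{eq:env}
\sum_{\mathbf x\in\X^m}\max_vP_v^m(\mathbf x)\le\frac1{1-f'},\qquad \Hel^2(P_v,P_{v'})>4\varepsilon\quad(v\ne v').
\end{equation}
For (a), define $c$ by $(1-c)^m=\frac{1-2f'}{1-f'}$. For $v=1,2$, let $P_v$ put mass $1-c$ on $0$ and mass $c$ on $v$. The sum in \eqref{eq:env} is $2-(1-c)^m=1/(1-f')$, and $\Hel^2(P_1,P_2)=c$.

For (b), let $c=\min\{1,\frac1m\ln\frac1{1-f'}\}$. For nonzero $v\in\mathbb F_2^k$, let $P_v$ put mass $1-c$ on an extra symbol and spread mass $c$ uniformly on the hyperplane $v^\perp$. The sum is at most $(1+c)^m\le1/(1-f')$, and all pairwise squared distances equal $c/2$.

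By \eqref{eq:env}, one law on datasets dominates $(1-f')P_v^m$ for every $v$. Make each worker Byzantine independently with probability $f'$, and let Byzantine workers sample from the normalized remainder. The observed data then has the same law for every $v$. With probability $1-o(1)$, at most $fn$ workers are Byzantine.

Let $\A$ query and output the probability of every point. Suppose one training distribution is $\varepsilon$-faithful for both $P_v$ and $P_{v'}$, with witnesses $Q$ and $Q'$. Since $\delta<1/2$, the laws $\A(Q)$ and $\A(Q')$ share an output, so $\|Q-Q'\|_\infty\le2\tau$. For small $\tau$ this contradicts \eqref{eq:env} by the triangle inequality. Each output is therefore faithful for at most one $v$. Averaging over $v$ proves both claims.
\end{proof}

Since $\Hel^2\le1$ always, Theorem~\ref{thm:main}(a) is tight up to an absolute constant for all $f<1/2$. Part (b) is tight in the same sense for all $f\ge1/2$. Part (c) is within a factor $O(\sqrt{\ln(1/f)})$ of the lower bound of \cite{qv}.

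\section{Concluding remarks}\label{sec:end}

For statistical-query training on i.i.d.\ honest data, Byzantine tolerance separates into two questions. The first is how far the attackers can move the data distribution. Theorem~\ref{thm:main} settles it in Hellinger distance, up to a constant, with one procedure for all algorithms. The second is how a given algorithm behaves under a small fixed perturbation, and it no longer involves a distributed system. In particular, the audit excludes backdoors only to the extent that the training algorithm resists such a perturbation.

Several limitations remain. The exponents depend on $m$ and $f$, and we have neither removed this dependence nor shown it to be necessary. The analysis needs identically distributed honest data and a Byzantine set chosen in advance. It does not cover training that depends on individual examples at high precision, such as SGD with very small batches. Finally, we report no experiments. Whether a cheap form of the audit, for example one that checks only pairs of examples, protects deep networks in practice is left for future work.

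\begin{thebibliography}{99}
\small
\bibitem{blanchard} P.~Blanchard, E.~M. El Mhamdi, R.~Guerraoui, and J.~Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. In {\em NIPS}, 2017.
\bibitem{yin} D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. In {\em ICML}, 2018.
\bibitem{mhamdi} E.~M. El Mhamdi, R.~Guerraoui, and S.~Rouault. The hidden vulnerability of distributed learning in Byzantium. In {\em ICML}, 2018.
\bibitem{baruch} M.~Baruch, G.~Baruch, and Y.~Goldberg. A little is enough: Circumventing defenses for distributed learning. In {\em NeurIPS}, 2019.
\bibitem{holdout} S.~Azulay, L.~Raz, A.~Globerson, T.~Koren, and Y.~Afek. Holdout SGD: Byzantine tolerant federated learning. arXiv:2008.04612.
\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. {\em J. ACM}, 1998.
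\bibitem{data} D.~Data and S.~Diggavi. Byzantine-resilient SGD in high dimensions on heterogeneous data. arXiv:2005.07866.
\bibitem{alistarh} D.~Alistarh, Z.~Allen-Zhu, and J.~Li. Byzantine stochastic gradient descent. In {\em NeurIPS}, 2018.
\bibitem{sever} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, J.~Steinhardt, and A.~Stewart. Sever: A robust meta-algorithm for stochastic optimization. In {\em ICML}, 2019.
\bibitem{farhad} S.~Farhadkhani, R.~Guerraoui, L.-N. Hoang, and O.~Villemaud. An equivalence between data poisoning and Byzantine gradient attacks. In {\em ICML}, 2022.
\bibitem{qv} M.~Qiao and G.~Valiant. Learning discrete distributions from untrusted batches. arXiv:1711.08113.
\bibitem{clm} S.~Chen, J.~Li, and A.~Moitra. Efficiently learning structured distributions from untrusted batches. arXiv:1911.02035.
\bibitem{jo1} A.~Jain and A.~Orlitsky. Optimal robust learning of discrete distributions from batches. arXiv:1911.08532.
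\bibitem{jo2} A.~Jain and A.~Orlitsky. A general method for robust learning from batches. arXiv:2002.11099.
\bibitem{konst} N.~Konstantinov, E.~Frantar, D.~Alistarh, and C.~Lampert. On the sample complexity of adversarial multi-source PAC learning. arXiv:2002.10384.
\bibitem{sa} H.~Sherali and W.~Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. {\em SIAM J. Discrete Math.}, 1990.
\bibitem{brs} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In {\em FOCS}, 2011.
\bibitem{kkk} S.~Karmalkar, A.~Klivans, and P.~Kothari. List-decodable linear regression. In {\em NeurIPS}, 2019.
\bibitem{ry} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. In {\em SODA}, 2020.
\bibitem{csv} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In {\em STOC}, 2017.
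\bibitem{blmt} G.~Blanc, J.~Lange, A.~Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. arXiv:2111.10352.
\bibitem{ksv} A.~Klivans, K.~Stavropoulos, and A.~Vasilyan. Learning constant-depth circuits in malicious noise models. In {\em COLT}, 2025.
\bibitem{bgw} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In {\em STOC}, 1988.
\bibitem{rb} T.~Rabin and M.~Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. In {\em STOC}, 1989.
\bibitem{ccg} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. {\em IEEE Trans. Inf. Theory}, 2004.
\bibitem{hazan} E.~Hazan. Introduction to online convex optimization. arXiv:1909.05207.
\bibitem{ktk} M.~Kozlov, S.~Tarasov, and L.~Khachiyan. The polynomial solvability of convex quadratic programming. {\em USSR Comput. Math. Math. Phys.}, 1980.
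\bibitem{fgv} V.~Feldman, C.~Guzm\'an, and S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. arXiv:1512.09170.
\end{thebibliography}

\end{document}
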